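# Quadratic Rate–Distortion Functions Beyond the Shannon Lower Bound: Decay Exponent, Perimeter Law and All-Order Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Under mean squared error, the rate–distortion (RD) function of a continuous source is explicit when the backward heat equation started at its density has a nonnegative solution. It then equals the Shannon lower bound. For the uniform, exponential and Laplacian sources, no such solution exists at any distortion. We study the gap between the RD function and this bound as the distortion $D$ tends to zero, for sources on $\mathbb R^d$ with a density $p$, finite variance and finite differential entropy. For every such source we find the supremum of the exponents $s$ for which the gap is $O(D^s)$. It equals the supremum of the $s$ for which $\sqrt p$ has $s$ derivatives in $L^2$ and, if $s>1$, the score has $2s$ moments. If $p$ has bounded variation, the gap divided by $\sqrt D$ converges to an integral over the jumps of $p$. For a uniform source, the limit is proportional to the perimeter-to-volume ratio, whether finite or infinite. If $p$ is piecewise constant on finitely many polytopes, a formula with $d$ constants gives the RD function with an error smaller than every power of $D$. For the Laplacian source, and for generalized Gaussian sources of shape below two, we compute the leading term of the gap explicitly.

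## 1 Introduction

The RD function $R(D)$ is the least rate at which a memoryless source can be reproduced with average distortion $D$ (Shannon, 1959). Few continuous sources have a known RD function under mean squared error (MSE), so $R(D)$ is usually replaced by the Shannon lower bound (SLB). The error of this replacement vanishes as $D\to0$ (Linkov, 1965; Linder and Zamir, 1994; Koch, 2016). These limit theorems do not say how large the error is, or which features of the source produce it.

Freirich and Weinberger recently recast the quadratic RD problem as a stochastic control problem, with the aim of finding new solutions at low distortion. They solve it when a backward heat equation (BHE) started at the source density has a regular positive solution. In that case the source is a Gaussian convolution and the SLB is attained. A single jump or corner in the density rules this out at every distortion level.

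**In this paper**, we measure how badly the BHE fails, and thereby determine the behavior of $R(D)$ beyond the SLB. The relevant quantity is the relative entropy between the source and the nearest density for which the BHE has a nonnegative solution. Throughout, the dimension is fixed, and the source has a density, finite variance and finite differential entropy.

**Our contributions:**

1. We identify the **decay exponent of the gap for every such source**, in terms of the smoothness of $\sqrt p$ and the moments of the score (Thm. 3.2).

2. We prove a **perimeter law**. For densities of bounded variation, the coefficient of $\sqrt D$ in the gap is an integral over the jump set. For uniform sources, the law needs no regularity of the underlying set (Thm. 3.3).

3. For densities that are piecewise constant on finitely many polytopes, we obtain **$R(D)$ to all orders** in terms of $d$ constants (Thm. 3.4). The uniform source on an interval needs only one universal constant, which we characterize variationally.

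4. We find the **explicit leading term for the Laplacian source**, and for generalized Gaussian sources of shape $0<\alpha<2$ (Thm. 3.5).

## 2 Preliminaries

### 2.1 Theoretical background

**Rate–distortion theory** Let $X$ have density $p$ on $\mathbb R^d$ and differential entropy $h(p)$. Rates are in nats, and the distortion is $\frac12\mathbb E|X-\hat X|^2$. Thus

$$R(D)=\inf\Big\{I(X;\hat X):\tfrac12\mathbb E|X-\hat X|^2\le D\Big\},\qquad R_{\rm SLB}(D)=h(p)-\frac d2\log\frac{4\pi eD}{d}.$$

**Distance from solvability of the BHE** Let $\varphi_\epsilon$ be the density of $\mathcal N(0,\epsilon I)$, and write $\varphi=\varphi_1$. For $a,b\ge0$ put $\psi(a,b)=a\log(a/b)-a+b$. This function is nonnegative, lower semicontinuous, convex and homogeneous of degree one. For integrable $u\ge0$, define

$$\Delta_\epsilon(u)=\inf_{Q}\int\psi(u,\varphi_\epsilon*Q)\,dx, \tag{1}$$

where $Q$ ranges over finite nonnegative measures. For a probability density, optimizing the mass of $Q$ shows that $\Delta_\epsilon(p)$ is the infimum of $D_{\rm KL}(p\,\|\,\varphi_\epsilon*Q)$ over probability measures. It vanishes exactly when $p=\varphi_\epsilon*Q$ for some $Q$. This is the case in which the BHE $\partial_tp_t=-\frac\epsilon2\nabla^2p_t$, $p_0=p$, can be solved among probability measures up to time one.

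The quantity $\Delta_\epsilon$ is nondecreasing in $\epsilon$, and a change of variables gives

$$\Delta_\epsilon(u)=r^d\,\Delta_1\big(u(r\,\cdot)\big),\qquad r=\sqrt\epsilon. \tag{2}$$

The standard variational formula for the RD Lagrangian (Berger, 1971; Csiszár, 1974) reads

$$\mathcal L(\epsilon):=\inf_D\Big\{R(D)+\frac D\epsilon\Big\}=h(p)-\frac d2\log(2\pi\epsilon)+\Delta_\epsilon(p). \tag{3}$$

**Function spaces** We write $H^s$ for the $L^2$ Sobolev space on $\mathbb R^d$. If $\sqrt p\in H^1$, the score is $\nabla\log p=2\nabla\sqrt p/\sqrt p$ on $\{p>0\}$. An integrable function $u$ has bounded variation (BV) if its distributional gradient is a finite measure, whose total variation we denote by $|\nabla u|$. Such a function has a jump set $J_u$, with one-sided values $u^\pm$. We write $\mathcal H$ for $(d-1)$-dimensional Hausdorff measure. The perimeter of a measurable set $E$ of finite volume is ${\rm Per}(E)=|\nabla1_E|(\mathbb R^d)$, or $+\infty$ if $1_E\notin BV$.

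### 2.2 Related work

**Tightness of the SLB** The convolution criterion for equality in the SLB is classical (Gerrish and Schultheiss, 1964; Berger, 1971). Koch (2016) found the conditions under which the gap tends to zero. De Bruijn's identity gives an $O(D)$ upper bound when the Fisher information is finite. Kostina (2017) gives quantitative upper bounds for regular densities, and Marsiglietti and Kostina (2018) bound the gap uniformly for log-concave sources. To our knowledge, neither the decay exponent of a general source nor the leading term of the gap for the sources of §3.5 was known.

**Discrete optimizers** For bounded scalar sources, the optimal reconstruction is discrete (Fix, 1978; Rose, 1994). In the related amplitude-constrained channel problem, Firdaus, Barletta and Dytso (2026) proved that the optimal output density is extremely flat away from the boundary, and Li (2026) found the asymptotic support size. Our Lemma D.1 shares with the former work the idea of testing the optimality conditions against a Gaussian weight. We use it to compare two different sources, in any dimension and up to the boundary of their supports.

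**Approximation by Gaussian mixtures** Kruijer, Rousseau and van der Vaart (2010) and Shen, Tokdar and Ghosal (2013) obtain approximation rates by inverting the Gaussian convolution approximately and then restoring positivity. They assume local Hölder regularity together with integrability conditions on derivatives. The direct half of Thm. 3.2 follows this strategy, under conditions that we show are also necessary up to the endpoint exponent.

**Heat content and phase transitions** Short-time heat flow detects perimeter (Miranda et al., 2007), and its expansion for a polygon terminates (van den Berg and Srisatkunarajah, 1990). Behind the latter fact is the principle of not feeling the boundary (Kac, 1966). Thms. 3.3 and 3.4 are counterparts for the nonlinear problem (1). We also borrow the compactness argument of Modica and Mortola (1977) and the slicing method (Braides, 1998). Poliakovsky (2018) studies nonlocal functionals that, like ours, see only the jump part of a gradient.

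## 3 The Gap Between the RD Function and the Shannon Lower Bound

### 3.1 Problem statement

The following assumption is in force in all theorems.

**Assumption A:** The source has a density $p$ on $\mathbb R^d$, with $\mathbb E|X|^2<\infty$ and $h(p)$ finite.

We parametrize the gap by the MSE per coordinate, $\epsilon=2D/d$:

$$G(\epsilon)=R(d\epsilon/2)-R_{\rm SLB}(d\epsilon/2).$$

Under Assumption A, $G(\epsilon)\to0$ as $\epsilon\to0$ (Linder and Zamir, 1994). Since $R$ is convex, (3) can be inverted:

$$G(\epsilon)=\sup_{\tau>0}\Big\{\Delta_\tau(p)-\frac d2\Big(\frac\epsilon\tau-1-\log\frac\epsilon\tau\Big)\Big\}. \tag{4}$$

The next lemma, proved in App. A, reduces the study of $G$ to that of $\Delta$.

**Lemma 3.1.** *Fix $\eta\in(0,1)$. For all small $\epsilon$, the supremum in (4) may be restricted to $|\tau/\epsilon-1|\le\eta$, and*

$$\Delta_\epsilon(p)\le G(\epsilon)\le\Delta_{(1+\eta)\epsilon}(p).$$

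### 3.2 The decay exponent

Let $\mathcal S(p)$ be the set of $s\ge0$ such that $\sqrt p\in H^s$ and, in case $s>1$, also $\mathbb E|\nabla\log p(X)|^{2s}<\infty$.

**Theorem 3.2.** *Under Assumption A,*

$$\sup\{s\ge0:\ G(\epsilon)=O(\epsilon^s)\text{ as }\epsilon\to0\}=\sup\mathcal S(p)\in[0,\infty].$$

The proof is given in App. B. The two conditions correspond to the two ways in which the BHE can fail. High frequencies blow up, which the Sobolev condition controls. The solution also turns negative where the density changes by a large factor over a short distance, which the score condition controls.

### 3.3 The perimeter law

For $a,b\ge0$, let $p_{a,b}=a1_{(-\infty,0)}+b1_{(0,\infty)}$. The cost of a jump is defined by a scalar convex problem over nonnegative Radon measures on $\mathbb R$:

$$\sigma(a,b)=\inf_Q\int_{\mathbb R}\psi(p_{a,b},\varphi*Q)\,dx,\qquad c_*=\sigma(0,1). \tag{5}$$

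The function $\sigma$ is symmetric, convex and homogeneous of degree one. The choice $Q=p_{a,b}\,dx$ shows that it is finite. Lemma C.1 shows that it is positive when $a\ne b$.

**Theorem 3.3.** *Under Assumption A, the following hold.*

*(a) If $p\in BV(\mathbb R^d)$, then*

$$\lim_{\epsilon\to0}\frac{G(\epsilon)}{\sqrt\epsilon}=\int_{J_p}\sigma(p^-,p^+)\,d\mathcal H<\infty. \tag{6}$$

*(b) If $X$ is uniform on a measurable set $E$, then*

$$\lim_{\epsilon\to0}\frac{G(\epsilon)}{\sqrt\epsilon}=c_*\frac{{\rm Per}(E)}{|E|}\in(0,\infty].$$

The proof is given in App. C. The constant $c_*$ is the same in every dimension. The RD function of a uniform source therefore determines both the volume and the perimeter of its set. The absolutely continuous and Cantor parts of $\nabla p$ contribute nothing at this order.

### 3.4 Piecewise constant sources to all orders

When the jumps lie on finitely many flat faces, the expansion of the Lagrangian terminates.

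**Theorem 3.4.** *Let the density $p$ be a finite nonnegative combination of indicators of bounded convex polytopes in $\mathbb R^d$. There are real numbers $a_1,\dots,a_d$ and $c>0$ such that, with $\mathcal E(\tau)=\exp(-c\,\tau^{-1/(2d+6)})$,*

$$\Delta_\tau(p)=\sum_{j=1}^da_j\tau^{j/2}+O(\mathcal E(\tau))\qquad(\tau\to0). \tag{7}$$

*The coefficient $a_1$ is the integral in (6). At low distortion, the RD function is given parametrically by*

$$D=\frac{d\tau}2-\frac12\sum_{j=1}^dj\,a_j\tau^{1+j/2},\qquad R(D)=h(p)-\frac d2\log(2\pi e\tau)+\sum_{j=1}^d\Big(1+\frac j2\Big)a_j\tau^{j/2}+O(\mathcal E(\tau)). \tag{8}$$

The proof is given in App. D. Its main step is a locality principle: the optimal mixture near a point is almost unaffected by changes to the source many multiples of $\sqrt\tau$ away. This avoids any need to find the optimal reconstruction itself.

### 3.5 Special cases

**Uniform source** For an interval of length $\ell$, we have $a_1=2c_*/\ell$. Eq. (8) becomes

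$$D=\frac\tau2-\frac{c_*}{\ell}\tau^{3/2},\qquad R(D)=\log\frac{\ell}{\sqrt{2\pi e\tau}}+\frac{3c_*}{\ell}\sqrt\tau+O\big(e^{-c\tau^{-1/8}}\big).$$

By (2) and (7), $\Delta_1(1_{[0,L]})=2c_*+O(e^{-cL^{1/4}})$. So $c_*$ is the limit of convex problems on finite intervals.

**Sources that vanish at a point** For the exponential density $e^{-x}1_{x>0}$, Thm. 3.3 gives $G(\epsilon)\sim c_*\sqrt\epsilon$. For a gamma source of shape $a>0$, the exponent in Thm. 3.2 is $a/2$. For $p\propto x^4e^{-x^2/2}$, the function $\sqrt p$ lies in every Sobolev space, yet the exponent is $5/2$. The score condition therefore cannot be dropped.

**Laplacian and generalized Gaussian sources** These densities are continuous, so the limit (6) is zero. Their leading term contains a logarithm.

**Theorem 3.5.** *Let $p(x)=p(0)e^{-|x|^\alpha}$ on $\mathbb R$, with $0<\alpha<2$. As $\epsilon\to0$,*

$$G(\epsilon)\sim\frac{2p(0)\,\Gamma(1+\alpha)^2\sin^2(\pi\alpha/2)}{\pi(1+2\alpha)}\left(\frac{\epsilon}{\alpha\log(1/\epsilon)}\right)^{\alpha+1/2}.$$

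The proof is given in App. E. For the Laplacian density $\frac12e^{-|x|}$, it gives

$$R(D)=R_{\rm SLB}(D)+\frac{1+o(1)}{3\pi}\left(\frac{2D}{\log(1/D)}\right)^{3/2}.$$

## 4 Conclusion

Under Assumption A, the decay exponent of the gap to the SLB is set by the regularity of $\sqrt p$ and the moments of the score. For BV densities, the term of order $\sqrt D$ is a surface integral, and for piecewise constant densities on polytopes, finitely many constants describe $R(D)$ to all orders. We do not have closed forms for $c_*$ or for the higher coefficients $a_j$. The error exponent in Thm. 3.4 is not optimized, and our estimates are not uniform in the dimension.

## References

- L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.
- T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.
- A. Braides. *Approximation of Free-Discontinuity Problems*. Springer, 1998.
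- I. Csiszár. On an extremum problem of information theory. *Studia Sci. Math. Hungar.*, 1974.
- L. Evans, R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC, 1992.
- I M. T. H. Firdaus, L. Barletta, A. Dytso. An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667, 2026.
- S. Fix. Rate distortion functions for squared error distortion measures. *Allerton Conf.*, 1978.
- D. Freirich, N. Weinberger. An optimal diffusion approach to quadratic rate–distortion problems: New solution and approximation methods.
- A. Gerrish, P. Schultheiss. Information rates of non-Gaussian processes. *IEEE Trans. Inf. Theory*, 1964.
- M. Kac. Can one hear the shape of a drum? *Amer. Math. Monthly*, 1966.
- T. Koch. The Shannon lower bound is asymptotically tight. *IEEE Trans. Inf. Theory*, 2016.
- V. Kostina. Data compression with low distortion and finite blocklength. *IEEE Trans. Inf. Theory*, 2017.
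- W. Kruijer, J. Rousseau, A. van der Vaart. Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.*, 2010.
- L. Li. Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow. arXiv:2612.10235, 2026.
- T. Linder, R. Zamir. On the asymptotic tightness of the Shannon lower bound. *IEEE Trans. Inf. Theory*, 1994.
- Yu. Linkov. Evaluation of ε-entropy of random variables for small ε. *Probl. Inf. Transm.*, 1965.
- A. Marsiglietti, V. Kostina. A lower bound on the differential entropy of log-concave random vectors with applications. *Entropy*, 2018.
- M. Miranda Jr., D. Pallara, F. Paronetto, M. Preunkert. Short-time heat flow and functions of bounded variation in $\mathbb R^N$. *Ann. Fac. Sci. Toulouse*, 2007.
- L. Modica, S. Mortola. Un esempio di Γ-convergenza. *Boll. Un. Mat. Ital.*, 1977.
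- A. Poliakovsky. Jump detection in Besov spaces via a new BBM formula. *Commun. Contemp. Math.*, 2018.
- K. Rose. A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inf. Theory*, 1994.
- C. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE Nat. Conv. Rec.*, 1959.
- W. Shen, S. Tokdar, S. Ghosal. Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika*, 2013.
- M. van den Berg, S. Srisatkunarajah. Heat flow and Brownian motion for a region in $\mathbb R^2$ with a polygonal boundary. *Probab. Theory Relat. Fields*, 1990.

## A Properties of the Optimal Mixture

Positive constants $C,c$ may change from line to line and never depend on $\epsilon$. We write $Z$ for a standard Gaussian vector, $B_L=B(0,L)$, and $\|\cdot\|$ for the $L^2$ norm. We use the elementary inequalities

$$(\sqrt a-\sqrt b)^2\le\psi(a,b)\le C\Big(1+\log_+\frac ab\Big)(\sqrt a-\sqrt b)^2,\qquad\psi(a,b)\ge\frac{(a-b)^2}{2\max(a,b)}. \tag{9}$$

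Part (a) of the next lemma is the standard optimality condition of RD theory.

**Lemma A.1.** *Let $u\ge0$ be integrable and nonzero, with $\Delta_\epsilon(u)<\infty$.*

*(a) The infimum (1) is attained. For a minimizer $Q$, put $q=\varphi_\epsilon*Q$ and $w=u/q$. Then $\varphi_\epsilon*w\le1$, with equality $Q$-a.e., and $\Delta_\epsilon(u)=\int u\log w$.*

*(b) $\Delta_\epsilon$ is homogeneous of degree one and subadditive. If $u=\int u_x\,m(dx)$ with $u_x\ge0$, then $\Delta_\epsilon(u)\le\int\Delta_\epsilon(u_x)\,m(dx)$.*

*(c) Let $\epsilon=1$ and $u\le M$. Then $Q(B(y,1))\le C_dM$ for all $y$. Consequently $|\nabla q|\le C_dM$ and $|q(x+iy)|\le C_dMe^{|y|^2/2}$. If $\int_{B(x,1)}u\ge m_0>0$, then $q(x)\ge c(d,m_0,M)$.*

*Proof.* (a) We may restrict to measures of mass $\int u$. Along a vaguely convergent minimizing sequence the mixtures converge pointwise, so Fatou's lemma gives a minimizer. Adding a small atom at $y$ gives $\varphi_\epsilon*w(y)\le1$. Rescaling $Q$ gives $\int q=\int u$. Hence $\int(1-\varphi_\epsilon*w)\,dQ=0$ and $\Delta_\epsilon(u)=\int u\log w$.

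(b) The first statement follows from the corresponding properties of $\psi$. For the second, note that $\psi(a,b)\ge a\log w+b(1-w)$. Together with $\varphi_\epsilon*w\le1$, this gives $\Delta_\epsilon(u_x)\ge\int u_x\log w$. Now integrate in $x$.

(c) Since $\varphi*w\le1$, the integral of $w$ over any unit ball is at most $C_d$. Let $B=B(y,1)$. For a large $T=T(d)$,

$$Q(B)=\int w\;\varphi*(1_BQ)\le\int_{B(y,T)}u+Q(B)\int_{|x-y|>T}w(x)\sup_{y'\in B}\varphi(x-y')\,dx\le C_dM+\tfrac12Q(B).$$

This proves the upper bounds. For the lower bound, $\int_{B(x,1)}u/q\le C_d$ gives a point $x'\in B(x,1)$ with $q(x')\ge cm_0$. By the mass bound, at least half of $q(x')$ comes from mass within a bounded distance of $x'$. That mass bounds $q(x)$ from below. ∎

*Proof of Lemma 3.1.* Taking $\tau=\epsilon$ in (4) gives the lower bound. In particular $\Delta_\tau\to0$ as $\tau\to0$.

For $|\tau/\epsilon-1|>\eta$, the term subtracted in (4) is at least some $c_\eta>0$. Choose $\tau_0$ with $\Delta_{\tau_0}<c_\eta$. Then the bracket in (4) is negative for all such $\tau\le\tau_0$.

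For $\tau>\tau_0$, (3) and the monotonicity of $\mathcal L$ give $\Delta_\tau\le C+\frac d2\log\tau$. The subtracted term is at least $\frac d2(\log(\tau/\epsilon)-1)$, so the bracket is again negative for small $\epsilon$. The upper bound now follows from the monotonicity of $\Delta_\tau$. ∎

By Lemma 3.1, it suffices to prove Thms. 3.2, 3.3 and 3.5 with $\Delta_\epsilon(p)$ in place of $G(\epsilon)$.

## B Proof of Thm. 3.2

Write $f=\sqrt p$.

### B.1 Decay implies regularity

Suppose $\Delta_\epsilon(p)=O(\epsilon^s)$ with $s>0$. Let $q_j$ be the optimal mixture for $\epsilon=4^{-j}$, and let $f_j=\sqrt{q_j}$. By (9), $\|f-f_j\|\le C2^{-js}$.

The density $q_j$ is that of $Y+2^{-j}Z$ for some $Y$ independent of $Z$. For a multi-index $\beta$, the ratio $2^{-j|\beta|}\partial^\beta q_j/q_j$ is the conditional expectation of a fixed polynomial in $Z$, given this sum. All its moments under $q_j$ are therefore bounded uniformly in $j$. The chain rule and Hölder's inequality give $\|f_j\|_{H^k}\le C_k2^{jk}$ for every integer $k$.

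Interpolating between $L^2$ and $H^k$,

$$\|f_{j+1}-f_j\|_{H^t}\le C_k2^{-j(s-t-st/k)}.$$

Taking $k$ large shows that $f\in H^t$ for all $t<s$.

Now let $s>1$. The same estimate gives $\|\nabla(f-f_j)\|\le C2^{-j(s-1-\delta)}$ for each small $\delta>0$. Put $T=2^{j(1+\delta)}$. The set $\{|\nabla f|>Tf\}$ is contained in

$$\{f_j\notin[f/2,2f]\}\ \cup\ \{|\nabla(f-f_j)|>Tf/2\}\ \cup\ \{|\nabla f_j|>Tf_j/4,\ f\le2f_j\}.$$

Under $p$, these three sets have probabilities at most $4\|f-f_j\|^2$, $4T^{-2}\|\nabla(f-f_j)\|^2$, and $C_N2^{-j\delta N}$ for any $N$. The last bound uses the moments of $\nabla q_j/q_j$. Each bound is $O(2^{-2js})=O(T^{-2s/(1+\delta)})$. Hence the score has all moments of order below $2s$.

In both cases, $[0,s)\subset\mathcal S(p)$.

### B.2 Regularity implies decay

Let $0<s\in\mathcal S(p)$. Fix a small $\delta>0$ and put $r=\epsilon^{1/2-\delta}$. For a kernel $K$, write $K_r=r^{-d}K(\cdot/r)$.

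**Step 1: an exact signed solution.** Choose a real, even Schwartz function $K$ whose Fourier transform equals one on $B_1$ and vanishes off $B_2$. Let $g=K_r*f$, so that $\|f-g\|\le Cr^s$. The spectrum of $g^2$ lies in $B_{4/r}$. Hence $g^2=\varphi_\epsilon*Q_0$, where

$$Q_0=g^2+\epsilon^{2\delta}\,\tilde K_r*g^2.$$

Here $\tilde K$ stays in a bounded set of Schwartz functions. Indeed, its Fourier transform is a fixed smooth cutoff times $\epsilon^{-2\delta}(\exp(\epsilon^{2\delta}|\xi|^2/2)-1)$.

Let $W$ be the probability density proportional to $(1+|x|)^{-N}$, with $N$ large, and let $M=W_r*p$. Cauchy–Schwarz gives $g^2\le CM$. Since $W*W\le CW$, we get $Q_0\ge g^2-C\epsilon^{2\delta}M$. For small $\epsilon$, the negative part of $Q_0$ therefore satisfies

$$(Q_0)_-\le M1_U,\qquad U=\{g^2\le M/4\}.$$

**Step 2: the negative part is small.** Put

$$V(x)=\min_{a\in\mathbb R}\int W_r(y)\,|f(x-y)-a|^2\,dy.$$

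For the minimizing $a$, we have $|g(x)-a|=|K_r*(f-a)(x)|\le C\sqrt{V(x)}$. Thus $\sqrt M\le|g|+C\sqrt V$, and so $M\le CV$ on $U$.

If $s\le1$, taking $a=f(x)$ gives

$$\int V\le\int W_r(y)\,\|f(\cdot-y)-f\|^2\,dy\le Cr^{2s}.$$

If $s>1$, take $a$ to be the mean of $f$ on $B(x,r)$. The Poincaré inequality gives

$$\int_{B(x,2^jr)}|f-a|^2\le C2^{j(d+2)}r^2\int_{B(x,2^jr)}|\nabla f|^2.$$

We sum over $j\ge0$ with weights $2^{-jN}$, use $|\nabla f|^2=\frac14p|\nabla\log p|^2$, and apply Hölder's inequality. This yields

$$V\le Cr^2M^{1-1/s}S^{1/s},\qquad S=\tilde W_r*\big(p|\nabla\log p|^{2s}\big),\quad\tilde W=(1+|x|)^{s(d+2)}W.$$

For large $N$, the function $\tilde W$ is integrable. On $U$ we obtain $M\le Cr^{2s}S$.

In both cases, $\int(Q_0)_-\le Cr^{2s}$.

**Step 3: a positive mixture.** Let $p_1=\varphi_1*p$ and

$$q=\varphi_\epsilon*(Q_0)_++\epsilon^sp_1.$$

For $\epsilon\le1$ this is an admissible mixture in (1). Since $\|q-g^2\|_{L^1}\le Cr^{2s}$, we have $\|\sqrt q-f\|^2\le Cr^{2s}$.

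It remains to pass from Hellinger distance to relative entropy. On a unit cube $I$ we have $p_1\ge c\int_Ip$. For small $\kappa>0$, Hölder's inequality and the fractional Sobolev embedding on the cubes of the integer grid give

$$\int p\,(p/p_1)^\kappa\le C\sum_I\|f\|_{L^{2/(1-\kappa)}(I)}^2\le C\|f\|_{H^s}^2.$$

Let $\Lambda=\epsilon^{-2s/\kappa}$. On $\{p\le\Lambda p_1\}$ we have $\log_+(p/q)\le C\log(1/\epsilon)$. On the complement,

$$\log_+(p/q)\le2\log(p/p_1)\le C\Lambda^{-\kappa/2}(p/p_1)^\kappa.$$

By (9),

$$\Delta_\epsilon(p)\le Cr^{2s}\log(1/\epsilon)+C\epsilon^s=O\big(\epsilon^{s(1-2\delta)}\log(1/\epsilon)\big).$$

Since $\delta$ is arbitrary, the theorem follows. ∎

## C Proof of Thm. 3.3

Put $r=\sqrt\epsilon$, $\gamma=1+1/d$ and $J=J_p$. We use three standard facts about a nonnegative $p\in BV$ (Ambrosio et al., 2000, §§3.7–3.11; Evans and Gariepy, 1992, §5.9).

- **(F1)** Up to an $\mathcal H$-null set, $J$ is covered by countably many $C^1$ hypersurfaces, with normal $n(x)$. At $\mathcal H$-a.e. $x\in J$, the functions $y\mapsto p(x+ry)$ converge to $p_{p^-(x),p^+(x)}(n(x)\cdot y)$ in $L^\gamma_{\rm loc}$.

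- **(F2)** We have $|\nabla p|=\mu_{\rm j}+\mu_{\rm d}$, where $\mu_{\rm j}=|p^+-p^-|\,\mathcal H|_J$. For $\mu_{\rm d}$-a.e. $x$, the point $x$ is a Lebesgue point of $p$ with positive value, and $|\nabla p|(B(x,r))=o(r^{d-1})$.

- **(F3)** On almost every line in a given direction, $p$ is a BV function. Its jumps are the points of $J$ on that line, with one-sided limits $p^\pm$.

### C.1 Three lemmas

**Lemma C.1.** *Let $u_k\ge0$ be uniformly bounded functions on $\mathbb R$ that converge a.e. to $p_{a,b}$. Let $q_k=\varphi*Q_k$ with $Q_k\ge0$, and let $T_k\to\infty$. Then*

$$\liminf_k\int_{-T_k}^{T_k}\psi(u_k,q_k)\ge\sigma(a,b).$$

*Moreover, $\sigma(a,b)>0$ if $a\ne b$.*

*Proof.* We may pass to a subsequence along which the integrals converge to a finite limit. Since $\psi(u,q)\ge q/2-Cu$, the integrals $\int_{-T}^Tq_k$ are bounded for each $T$. A further subsequence of $Q_k$ therefore converges vaguely to some $Q$.

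For $|x|<T$, we have $\varphi(x-y)=o\big(\int_{-T}^T\varphi(x'-y)\,dx'\big)$ as $|y|\to\infty$. Hence $q_k\to\varphi*Q$ pointwise, and Fatou's lemma gives the inequality.

The same argument shows that the infimum (5) is attained. A continuous function cannot equal a nonconstant step a.e., so the infimum is positive when $a\ne b$. ∎

**Lemma C.2.** *For nonnegative $u\in BV(\mathbb R^d)$, let $V(z)=|\nabla u|(B(z,r))$ and $m(z)=\int_{B(z,r)}u$. Then*

$$\Delta_\epsilon(u)\le Cr^{1-d}\int V(z)\min\Big\{1,\frac{rV(z)}{m(z)}\Big\}^{1/d}dz\le Cr\,|\nabla u|(\mathbb R^d).$$

*Proof.* By (2), assume $r=1$. Take $q=\varphi*u$. Let $\bar u_z$ be the mean of $u$ on $B(z,1)$, and put $A(z)=\int_{B(z,1)}\psi(u,\bar u_z)$. By convexity and the triangle inequality,

$$\|\sqrt u-\sqrt q\|^2\le\mathbb E\|\sqrt u-\sqrt{u(\cdot+Z)}\|^2\le C\sup_{|y|\le1}\|\sqrt u-\sqrt{u(\cdot+y)}\|^2\le C\int A(z)\,dz.$$

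The last step averages over the balls $B(z,1)$ containing both $x$ and $x+y$, and uses (9).

On $B(z,1)$ we have $q\ge c\bar u_z$. Where $u/q$ exceeds a large constant, it follows that $\psi(u,q)\le C\psi(u,\bar u_z)$. Elsewhere, $\psi(u,q)\le C(\sqrt u-\sqrt q)^2$. Thus $\Delta_1(u)\le C\int A$.

The Sobolev–Poincaré inequality gives $\|u/\bar u_z-1\|_{L^\gamma(B(z,1))}\le CV/m$. Since $\psi(t,1)\le C|t-1|^\gamma$, we get $A\le CV(V/m)^{1/d}$. Jensen's inequality also gives $A\le Cm\log(1+CV/m)\le CV$. ∎

Fix a smooth, radial, nonincreasing function $\theta\ge0$, supported in $B_1$, whose integral over the hyperplane $\{x_1=0\}$ is one. Put $\theta_L=\theta(\cdot/L)$, and regard $p_{a,b}$ as a function of $x_1$.

**Lemma C.3.** *For $a\ne b$, we have $\limsup_{L\to\infty}L^{1-d}\Delta_1(\theta_Lp_{a,b})\le\sigma(a,b)$.*

*Proof.* Let $Q$ attain (5), and let $q=\varphi*Q$. Finiteness of (5) bounds the mass of $Q$ on unit intervals, so all derivatives of $q$ are bounded. It follows that $q-p_{a,b}\to0$ and $q'\to0$ at infinity, and that $q\ge c$ on $\{p_{a,b}>0\}$.

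Let $\bar Q$ be the product of $Q$ with Lebesgue measure on $\mathbb R^{d-1}$. Put $\delta=L^{-3/2}$ and $q_L=\varphi*\big((\theta_L+\delta1_{B_{2L}})\bar Q\big)$. Taylor's formula gives

$$q_L=(\theta_L+\delta)q+(\partial_1\theta_L)q'+O(L^{-2})\ \text{ on }B_L,\qquad\int q_L=\int\theta_Lq+O(L^{d-3/2}).$$

As $\theta$ is smooth and nonnegative, $|\nabla\theta_L|^2\le C\theta_L/L^2$. So on $B_L\cap\{p_{a,b}>0\}$ we can write $q_L=(\theta_L+\delta)q(1+\zeta)$, with

$$|\zeta|\le CL^{-1/4},\qquad\theta_L|\zeta|\le C\big(|q'|/L+L^{-2}\big).$$

Using $-\log(1+\zeta)\le2|\zeta|$, we obtain

$$\int\psi(\theta_Lp_{a,b},q_L)\le\int\theta_L\,\psi(p_{a,b},q)+\frac CL\int_{B_L}|q'|+O(L^{d-3/2})\le L^{d-1}\big(\sigma(a,b)+o(1)\big).\qquad∎$$

### C.2 The lower bound in (6)

Let $q_\epsilon$ be the optimal mixture. The Gaussian density factorizes, so the restriction of $q_\epsilon$ to any line is a one-dimensional mixture with variance $\epsilon$.

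Fix a unit vector $v$ and an open set $U$. On almost every line parallel to $v$, rescale by $r$ around each jump and apply Lemma C.1. By (F3), Fatou's lemma and the area formula,

$$\liminf_{\epsilon\to0}\frac1r\int_U\psi(p,q_\epsilon)\ge\int_{J\cap U}\sigma(p^-,p^+)\,|v\cdot n|\,d\mathcal H.$$

Now take finitely many disjoint compact subsets of $J$, on each of which $n$ is nearly constant. Apply the inequality in disjoint neighborhoods of these sets, with $v$ close to the corresponding normal, and add. Exhausting $J$ gives the lower bound in (6). By Lemma C.2, the integral in (6) is finite.

### C.3 The upper bound in (6)

Fix $\eta\in(0,1)$. By (F1), we can choose a compact $K\subset J$ such that:

- $K$ is a finite disjoint union of compact subsets of $C^1$ hypersurfaces;
- $\mu_{\rm j}(J\setminus K)<\eta$;
- the means of $p^\gamma$ on $B(x,\rho)$ are bounded uniformly over $x\in K$ and $\rho\le1$.

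For fixed $L\ge1$, define

$$\chi(y)=\frac{(Lr)^{1-d}}{1+\eta}\int_K\theta\Big(\frac{y-x}{Lr}\Big)\,d\mathcal H(x).$$

Uniformly in $y$, as $\rho\to0$, the measure $\mathcal H(K\cap B(y,\rho))$ is at most $1+o(1)$ times the area of a flat disc of radius $\rho$. For small $r$, it follows that $1-\chi\ge\eta/4$ and $|\nabla\chi|\le C/(Lr)$. At density points of $K$, we have $\chi\to1/(1+\eta)$. By subadditivity, we may bound $\Delta_\epsilon(\chi p)$ and $\Delta_\epsilon((1-\chi)p)$ separately.

**The part near the jumps.** Lemma A.1(b) and (2) give

$$\frac1r\Delta_\epsilon(\chi p)\le\int_KL^{1-d}\Delta_1\big(\theta_L\,p(x+r\,\cdot)\big)\,d\mathcal H(x).$$

On nonnegative functions supported in $B_L$, the functional $\Delta_1$ is upper semicontinuous in $L^\gamma$ and bounded on $L^\gamma$-bounded sets. To see this, fix a nonzero $Q$ in (1) and note that $\log(\varphi*Q)$ is bounded on $B_L$.

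We can therefore let $r\to0$ under the integral, by (F1) and the reverse Fatou lemma. We then let $L\to\infty$ and use Lemma C.3, with Lemma C.2 supplying the dominating function $C(p^-+p^+)$. The resulting upper bound is $\int_K\sigma(p^-,p^+)\,d\mathcal H$.

**The remainder.** Apply Lemma C.2 to $u=(1-\chi)p$. Here $m(z)\ge\frac\eta4\int_{B(z,r)}p$, and

$$|\nabla u|\le(1-\chi)\mu_{\rm j}+p|\nabla\chi|\,dx+\mu_{\rm d}.$$

The integrand in Lemma C.2 is increasing in $V$ and grows by a bounded factor when $V$ triples. So we may treat the three measures separately. Their contributions to $\limsup_{r\to0}r^{-1}\Delta_\epsilon(u)$ are as follows.

1. The first has limiting mass at most $\eta(1+|\nabla p|(\mathbb R^d))$, and contributes $O(\eta)$.

2. The second has mass at most $C_K$, independently of $L$, and satisfies $rV/m\le C/(\eta L)$. It contributes at most $C_K(\eta L)^{-1/d}$.

3. By Fubini's theorem, the third contributes at most the upper limit of

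$$C\int\min\Big\{1,\ \sup_{z\in B(x,r)}\frac{4r\,|\nabla p|(B(x,2r))}{\eta\int_{B(z,r)}p}\Big\}^{1/d}d\mu_{\rm d}(x),$$

which is zero by (F2) and dominated convergence.

Letting $L\to\infty$ and then $\eta\to0$ proves part (a).

### C.4 Uniform sources

If ${\rm Per}(E)<\infty$, part (b) follows from part (a) and the homogeneity of $\sigma$. It remains to show that if $\Delta_\epsilon(1_E)\le Cr$ along a sequence $r\to0$, then ${\rm Per}(E)<\infty$.

Let $q_\epsilon$ be optimal for $1_E$. The set $N_\epsilon=\{|q_\epsilon-1_E|\ge1/3\}$ has measure at most $Cr$. By Lemma A.1(c), $|\nabla q_\epsilon|\le C/r$. Choose a smooth nondecreasing $S$ with $S=0$ on $[0,1/3]$ and $S=1$ on $[2/3,\infty)$.

Off $N_\epsilon$, the function $S(q_\epsilon)$ equals $1_E$ and has zero gradient. Thus $S(q_\epsilon)\to1_E$ in $L^1$, with bounded total variation. Lower semicontinuity of the total variation gives ${\rm Per}(E)<\infty$. ∎

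## D Proof of Thm. 3.4

### D.1 Locality

**Lemma D.1.** *Fix $M\ge1$ and a nondegenerate parallelepiped $K$ of diameter less than one. Let $\Omega\ni0$ be a closed set, each point of which lies in a congruent copy of $K$ contained in $\Omega$. Let $0\le u,u'\le M$ have compact support and agree a.e. on $B_{L+1}$. Suppose that $u\ge1/M$ a.e. on $\Omega$ and $u=0$ a.e. off $\Omega$. Then, for $L\ge1$, their optimal mixtures at $\epsilon=1$ satisfy*

$$|\log q(0)-\log q'(0)|\le C\exp\big(-cL^{1/(d+3)}\big),$$

*where $C$ and $c$ depend only on $d$, $M$ and $K$.*

*Proof.* Use the notation of Lemma A.1 for both sources. Put $\mu=Q-Q'$ and $g=q-q'=\varphi*\mu$. By Lemma A.1(c), $q$ and $q'$ lie between two positive constants on $\Omega\cap B_L$, and $|g(x+iy)|\le Ce^{|y|^2/2}$. We may assume that $L$ is large.

**Step 1: a weighted inequality.** Let $n=\lfloor c_0L^{1/(d+3)}\rfloor$, where $c_0$ will be chosen small. Set

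$$s=L^2/n,\qquad t=1-1/s,\qquad\chi(y)=e^{-|y|^2/(2(s-1))},\qquad\omega(x)=e^{-|x|^2/(2s)}.$$

The optimality conditions give

$$\int\chi\;\varphi*(w'-w)\,d\mu=\int\chi\,(\varphi*w'-1)\,dQ+\int\chi\,(\varphi*w-1)\,dQ'\le0.$$

Completing the square gives $\varphi*(\chi\mu)=t^{d/2}\omega\tilde g$, where

$$\tilde g(x)=(\varphi_t*\mu)(tx)=\mathbb E\,g\big(x-x/s+iZ/\sqrt s\big)$$

is a bounded function. Hence $\int(w'-w)\,\omega\tilde g\le0$.

On $B_L$ we have $w'-w=ug/(qq')$. The region outside $B_L$ contributes $O(L^de^{-n/4})$, because $w$ and $w'$ have bounded integrals on unit balls. With $A=\int_{\Omega\cap B_L}\omega g^2$, we conclude that

$$A\le C\int_{\Omega\cap B_L}\omega\,|g|\,|\tilde g-g|+CL^de^{-n/4}. \tag{10}$$

**Step 2: controlling the shift.** The argument of $g$ in the formula for $\tilde g$ may leave $\Omega$, so we compare $g$ with a polynomial. Every polynomial $P$ of degree at most $n$ satisfies

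$$\sup_K|P|\le Cn^d\|P\|_{L^2(K)},\qquad\sup_K|\nabla P|\le Cn^2\sup_K|P|.$$

After an affine change of variables to a cube, these follow from expansion in Legendre polynomials and from Markov's inequality. By Taylor's formula, for $x\in K$ and complex $\zeta$ with $n^2|\zeta|\le1$,

$$|P(x+\zeta)-P(x)|\le C|\zeta|\,n^{d+2}\|P\|_{L^2(K)}.$$

Let $x\in\Omega\cap B_L$. By Cauchy's estimates, the Taylor polynomial of $g$ of degree $n$ at $x$ approximates $g$ within $Ce^{-n}$ on the complex ball of radius two about $x$.

If $|Z|\le\sqrt n$, then $|-x/s+iZ/\sqrt s|\le2n/L$. The event $|Z|>\sqrt n$ contributes $O(e^{-n/4})$ to $\tilde g-g$. Using a copy of $K$ in $\Omega$ that contains $x$, we obtain

$$|\tilde g(x)-g(x)|\le C\frac{n^{d+3}}L\,\|g\|_{L^2(\Omega\cap B(x,1))}+Ce^{-n/4}.$$

**Step 3: absorption.** The weight $\omega$ varies by a bounded factor on unit balls in $B_{L+1}$, and it is at most $e^{-n/2}$ outside $B_L$. So (10) and Cauchy–Schwarz give

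$$A\le Cc_0^{d+3}A+L^Ce^{-n/4}.$$

For small $c_0$, this implies $A\le2L^Ce^{-n/4}$. One more use of the Taylor polynomial gives $|g(0)|\le Cn^d(\sqrt A+e^{-n})$, which proves the lemma. ∎

### D.2 Polynomiality

Let $v_i\cdot x=b_i$, $1\le i\le m$, be the hyperplanes of all facets of the polytopes, with $|v_i|=1$. The density $p$ is a.e. constant on each cell of this arrangement, and it vanishes on the unbounded cells.

For $\lambda\ge1$, put $p_\lambda=p(\cdot/\lambda)$, and let $q_\lambda$ be its optimal mixture at $\epsilon=1$. Define

$$T(\lambda)=\Delta_1(p_\lambda)=\int p_\lambda\log(p_\lambda/q_\lambda).$$

Let $\mathbf t_\lambda(x)\in\mathbb R^m$ be the vector of the numbers $v_i\cdot x-\lambda b_i$, each truncated to $[-L-1,L+1]$.

Suppose $\mathbf t_\lambda(x)=\mathbf t_{\lambda'}(x')$. Then $p_\lambda(x+\cdot)=p_{\lambda'}(x'+\cdot)$ a.e. on $B_{L+1}$. Each point of a bounded closed cell is the vertex of a cone of fixed size inside that cell, so the geometric hypothesis of Lemma D.1 holds uniformly in $\lambda$. For points in open cells of positive density, we therefore have

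$$\Big|\log\frac{p_\lambda}{q_\lambda}(x)-\log\frac{p_{\lambda'}}{q_{\lambda'}}(x')\Big|\le C\exp\big(-cL^{1/(d+3)}\big). \tag{11}$$

Let $\nu_\lambda$ be the image of $p_\lambda\,dx$ under $\mathbf t_\lambda$. We claim that, for $\lambda\ge C_0L$, the measure $\nu_\lambda$ is a polynomial in $\lambda$ of degree at most $d$. It suffices to treat one bounded cell, with sign vector $(e_i)$. Its contribution to $\nu_\lambda$ is determined by the volumes of the polytopes

$$\{x:\ e_i\,v_i\cdot x\ge\lambda e_ib_i+z_i\ \text{ for all }i\},\qquad z\in[0,L+1]^m.$$

The combinatorial type of such a polytope is determined by the signs of finitely many fixed linear forms in its right-hand side. While these signs stay fixed, the vertices are linear in the right-hand side, and the volume is a polynomial of degree at most $d$. A form that vanishes at $(e_ib_i)_i$ has a value independent of $\lambda$. Every other form has constant sign for $\lambda\ge C_0L$. This proves the claim.

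For large $\Lambda$, take $L=\Lambda/C_0$. Let $P_\Lambda$ be the polynomial of degree at most $d$ that interpolates $T$ at equally spaced points $\lambda_0,\dots,\lambda_d$ of $[\Lambda,2\Lambda]$. For $\lambda\in[\Lambda,4\Lambda]$, the claim gives

$$\nu_\lambda=\sum_j\ell_j(\lambda)\,\nu_{\lambda_j},$$

with bounded Lagrange coefficients $\ell_j(\lambda)$.

Move the terms with negative coefficients to the left. The two sides are then the images under $\mathbf t$ of two positive measures of mass $O(\Lambda^d)$, defined on a disjoint union of copies of $\mathbb R^d$. Since the images are equal, these measures can be coupled so that their values of $\mathbf t$ agree. By (11),

$$|T(\lambda)-P_\Lambda(\lambda)|\le C\Lambda^d\exp\big(-c\Lambda^{1/(d+3)}\big),\qquad\lambda\in[\Lambda,4\Lambda].$$

It follows that $P_{2\Lambda}-P_\Lambda$ is small on $[2\Lambda,4\Lambda]$, so its coefficients are $O(\exp(-c\Lambda^{1/(d+3)}))$. Hence $P_{2^k}$ converges to a polynomial $P$ of degree at most $d$, and

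$$T(\lambda)=P(\lambda)+O\big(\exp(-c\lambda^{1/(d+3)})\big).$$

By (2), $\Delta_\tau(p)=\tau^{d/2}T(\tau^{-1/2})$. Thm. 3.3 shows that the constant term vanishes and identifies $a_1$. This proves (7).

Finally, $R(D)=\sup_\tau\{\mathcal L(\tau)-D/\tau\}$, and by Lemma 3.1 only values of $\tau$ close to $2D/d$ matter. Replace $\Delta_\tau$ in (3) by the sum in (7). After decreasing $c$, this changes the supremum by $O(\mathcal E)$. For small $D$, the resulting expression is strictly concave in $1/\tau$ on this range. Its stationarity condition and its maximal value are the two formulas in (8). ∎

## E Proof of Thm. 3.5

Write $\hat p(\xi)=\int e^{-i\xi x}p(x)\,dx$. The classical tail formula for symmetric stable densities gives

$$\hat p(\xi)\sim b\,|\xi|^{-1-\alpha},\qquad b=2p(0)\Gamma(1+\alpha)\sin(\pi\alpha/2).$$

Set

$$\Xi=\sqrt{\frac{\alpha\log(1/\epsilon)}\epsilon},\qquad I(t)=\frac1{2\pi}\int_{|\xi|>t}\frac{b^2\,d\xi}{|\xi|^{2+2\alpha}}=\frac{b^2\,t^{-1-2\alpha}}{\pi(1+2\alpha)}.$$

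We must show that $\Delta_\epsilon(p)\sim I(\Xi)/(2p(0))$. Fix a small $\eta>0$.

### E.1 Upper bound

We first isolate the cusp. Since $\alpha<2$, we can choose $M$ so that

$$g(x)=(1-\eta)p(0)e^{-Mx^2}\le(1-\eta/2)p(x).$$

Let $0\le\chi\le1$ be smooth, supported in $[-\delta,\delta]$, and equal to one near zero. Put $v=(p-p(0))\chi$ and $u=g+v$. For small $\delta$, we have $u\ge(1-2\eta)p(0)$ on $[-3\delta,3\delta]$.

The function $p-u$ is smooth and at least $\eta p/2$. Each of its derivatives is bounded by a polynomial times $p$. By App. B.2 and homogeneity, $\Delta_\epsilon(p-u)=O(\epsilon^N)$ for every $N$. It therefore suffices to bound $\Delta_\epsilon(u)$. Note that $\hat v(\xi)\sim b|\xi|^{-1-\alpha}$, because $p-v$ is a Schwartz function.

Let $0\le\kappa\le1$ be smooth and even, equal to one on $[-1+2\eta,1-2\eta]$, and supported in $[-1+\eta,1-\eta]$. Define $v_\epsilon$ by

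$$\hat v_\epsilon(\xi)=\hat v(\xi)\,\kappa(\xi/\Xi)\,e^{\epsilon\xi^2/2}.$$

Then $v_\epsilon\to v$ uniformly. Indeed, dominated convergence handles $|\xi|\le\epsilon^{-1/2}$, and the remaining frequencies contribute $O(\epsilon^{\alpha/2-(1-\eta)^2\alpha/2})$.

The $j$-th derivative of the multiplier $\kappa(\xi/\Xi)e^{\epsilon\xi^2/2}$ is $O\big(\epsilon^{-\alpha/2}(\epsilon\log(1/\epsilon))^{j/2}\big)$. Integration by parts then shows that $v_\epsilon=O(\epsilon^N)$ off $[-2\delta,2\delta]$, for every $N$.

Let $g_\epsilon$ be the narrower Gaussian with $\varphi_\epsilon*g_\epsilon=g$. For small $\epsilon$, the function $Q=g_\epsilon+v_\epsilon1_{[-2\delta,2\delta]}$ is nonnegative. Its mixture $q=\varphi_\epsilon*Q$ satisfies

$$q-u=\varphi_\epsilon*v_\epsilon-v+O(\epsilon^N),$$

which tends to zero uniformly. For $|x|>3\delta$, we have $|q-u|\le Ce^{-(|x|-2\delta)^2/(2\epsilon)}\le\epsilon^Nu$. Expanding $\psi$ to second order and applying Plancherel's identity gives

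$$\Delta_\epsilon(p)\le(1+o(1))\,\frac{I((1-2\eta)\Xi)}{2(1-2\eta)p(0)}.$$

### E.2 Lower bound

Let $q=\varphi_\epsilon*Q$ be optimal. By Lemma A.1(c), $|q'|\le C/\sqrt\epsilon$. If $q$ exceeded $p(0)$ by a fixed amount somewhere, it would follow that $\Delta_\epsilon(p)\ge c\sqrt\epsilon$, contrary to the upper bound. So $q\le p(0)+o(1)$ uniformly, and (9) gives

$$\Delta_\epsilon(p)\ge\frac{1-o(1)}{2p(0)}\,\|\omega(p-q)\|^2,\qquad\omega(x)=e^{-x^2/(2\ell^2\epsilon)},\quad\ell=\log(1/\epsilon).$$

By Lemma A.1(c), $Q$ gives mass $O(\sqrt\epsilon)$ to intervals of length $\sqrt\epsilon$. A Gaussian integral then yields

$$|\widehat{\omega q}(\xi)|\le C\ell\sqrt\epsilon\,\exp\Big(-\frac{\ell^2}{\ell^2+1}\cdot\frac{\epsilon\xi^2}2\Big).$$

The integral of its square over $|\xi|>(1+\eta)\Xi$ is at most $\epsilon^{1/2+\alpha(1+\eta)^2-o(1)}$, which is $o(I(\Xi))$.

On the other hand, $\widehat{\omega p}(\xi)=\mathbb E\,\hat p\big(\xi+Z/(\ell\sqrt\epsilon)\big)$. The random shift exceeds $|\xi|/\sqrt\ell$ with probability at most $2e^{-\ell\epsilon\xi^2/2}$. This is $o(|\xi|^{-1-\alpha})$ uniformly for $|\xi|\ge\Xi$. Hence $\widehat{\omega p}(\xi)\sim b|\xi|^{-1-\alpha}$ uniformly in that range, and Plancherel's identity gives

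$$\Delta_\epsilon(p)\ge(1-o(1))\,\frac{I((1+\eta)\Xi)}{2p(0)}.$$

Letting $\eta\to0$ in the two bounds completes the proof. ∎
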